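\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Co}{co}
\DeclareMathOperator{\Dom}{dom}
\DeclareMathOperator{\Aff}{aff}
\DeclareMathOperator{\E}{E}
\newcommand{\Philn}{\ln_{\phi}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\expectat}[2]{{\E}_{#1}\left[#2\right]}
\newcommand{\setof}[2]{\left\{#1 \colon #2 \right\}}

\begin{document}

\begin{frontmatter}

\title{Marginal Set of a Deformed Exponential Family on a General State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G. Pistone proved that, on a finite state space, the conjugate of the normalizing function of a $\phi$-exponential family is finite exactly on the marginal polytope, and that the escort means fill its interior. We determine the domain of the conjugate on every $\sigma$-finite space, for arbitrary statistics and with no restriction on the range of the $\phi$-logarithm. We identify the points that the escort means miss, and we decide when none is missed. For the Tsallis family over the uniform law of a solid polytope in $\reals^m$, $m\ge2$, both original conclusions hold if, and only if, $1<q\le m/(m-1)$. For infinitely many statistics we find the exact growth condition on $\phi$ under which escorts of densities suffice to describe the domain.
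\end{abstract}

\end{frontmatter}

\section{Introduction}

Sec.~\ref{sec:background} sets up the $\phi$-exponential families of \citet{naudts} on a $\sigma$-finite space and proves two lemmas. Sec.~\ref{sec:marginal} contains the results, which extend \citet[Th.~1]{pistone}. That theorem assumes a finite state space and a $\phi$-logarithm onto $\reals$. It states that the conjugate $\alpha^*$ of the normalizing function is finite exactly on the marginal polytope, that the escort means fill the interior of the polytope, and that $\alpha^*$ is a Legendre transform there.

We remove both assumptions. The first two statements can then fail. Th.~\ref{th:main} gives what replaces them and carries the third to the boundary. Cor.~\ref{cor:prob} and Cor.~\ref{cor:test} decide when the original statements survive, and Th.~\ref{th:np} treats the non-parametric case. For the ordinary exponential, the corresponding finite-dimensional theory is in \citet{bn}, \citet{brown} and \citet{cm08}. Sec.~\ref{sec:discussion} compares our results with other related work.

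\section{Background}
\label{sec:background}

Let $\phi\colon[0,\infty[\,\to[0,\infty[$ be continuous and nondecreasing, with $\phi(0)=0$ and $\phi(y)>0$ for $y>0$. Put
\begin{equation*}
\Philn y=\int_1^y\frac{dz}{\phi(z)},\qquad b=\int_1^\infty\frac{dz}{\phi(z)}.
\end{equation*}
Each of $\Philn 0$ and $b$ may be finite or infinite. The $\phi$-\emph{exponential}, written $g$ for short, is the inverse of $\Philn$, extended by $0$ on $[-\infty,\Philn0]$ and by $+\infty$ on $[b,+\infty]$. It is a continuous nondecreasing map of $[-\infty,+\infty]$ onto $[0,+\infty]$. It is convex on $\reals$, and $g'=\phi\circ g$ on $]-\infty,b[$. In particular $g(u)\ge\phi(1)u^+$.

\begin{example}[Kaniadakis]
For $\phi(y)=2y/(y^\kappa+y^{-\kappa})$, $0<\kappa<1$, the logarithm is onto $\reals$ and $g(u)\sim(2\kappa u)^{1/\kappa}$ as $u\to+\infty$, see \citet{kaniadakis}.
\end{example}

\begin{example}[Tsallis]
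Every $\phi(y)=y^q$ with $q>0$ is allowed. If $q<1$, then $\Philn0=-1/(1-q)$ and $b=\infty$. If $q>1$, then $\Philn0=-\infty$, $b=1/(q-1)$ and $b-\Philn y=y^{1-q}/(q-1)$.
\end{example}

For real $u<b$ and $y\ge0$, reading $\phi(0)\Philn0$ as $0$, we have
\begin{equation}\label{eq:Delta}
\Delta(u,y):=g(u)-y-\phi(y)(u-\Philn y)\ge\int_y^{g(u)}\left(1-\frac{\phi(y)}{\phi(z)}\right)dz\ge0.
\end{equation}
Indeed $u=\Philn g(u)$ if $g(u)>0$, and $u\le\Philn0$ otherwise. Hence $\Delta(u,y)=0$ implies $\phi(g(u))=\phi(y)$. If $\phi$ is strictly increasing, then $\Delta(u_n,y)\to0$ implies $g(u_n)\to y$.

Let $(\X,\mu)$ be a nonzero $\sigma$-finite measure space and $c$ a real random variable. Let $\theta\mapsto\theta\cdot H$ be a linear map from a vector space $V$ to real random variables. Linear forms on $V$ are written $\theta\mapsto\theta\cdot\eta$. In the \emph{parametric} case, $V=\reals^m$ and $H=(H_1,\dots,H_m)$. In the \emph{non-parametric} case, $V$ is a space of random variables and the map is the inclusion. For $\xi=(\theta,a)\in V\times\reals$ we write
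\begin{equation*}
\xi(\eta)=\theta\cdot\eta-a,\qquad u_\xi=c+\theta\cdot H-a,\qquad F(\xi)=\int g(u_\xi)\,d\mu.
\end{equation*}
Our only standing assumption is that the convex set $\D=\{F<\infty\}$ is not empty. Let $\Theta$ be its projection on $V$. The convex functions
\begin{equation*}
\alpha(\theta)=\inf\setof{a}{F(\theta,a)\le1},\qquad\beta(\theta)=\inf\setof{a}{F(\theta,a)<\infty}
\end{equation*}
satisfy $-\infty\le\beta\le\alpha$, and both equal $+\infty$ outside $\Theta$.

For $\theta\in\Theta$, monotone and dominated convergence show that $F(\theta,\cdot)$ decreases from $+\infty$ to $0$, is right continuous, and is continuous on $]\beta(\theta),\infty[$. So $\alpha$ is finite on $\Theta$. The $\phi$-\emph{exponential family} is
\begin{equation*}
p_\theta=g\bigl(c+\theta\cdot H-\alpha(\theta)\bigr),\qquad\theta\in\Theta.
\end{equation*}
We have $\int p_\theta\,d\mu\le1$, with equality if $\beta(\theta)<\alpha(\theta)$. The model of \citet{pistone} has $c=0$ and $\mu$ a probability, into which the reference density is absorbed. The choice $c=\Philn p$ gives the chart of \citet{vc}, with a constant as normalizing direction.

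The convex conjugates are
\begin{equation*}
\alpha^*(\eta)=\sup_{F(\xi)\le1}\xi(\eta)\ \le\ \beta^*(\eta)=\sup_{\xi\in\D}\xi(\eta).
\end{equation*}
We call $S=\Dom\beta^*$ the \emph{condensation set}. It is empty as soon as $\beta$ takes the value $-\infty$. The \emph{barrier cone} of $\Theta$ is $B=\setof{z}{\sup_{\theta\in\Theta}\theta\cdot z<\infty}$. Both are encoded in the support function of $\D$,
\begin{equation}\label{eq:sigma}
\sigma(z,s)=\sup_{(\theta,a)\in\D}(\theta\cdot z-sa)=
\begin{cases}s\beta^*(z/s),&s>0,\\ \sup_{\theta\in\Theta}\theta\cdot z,&s=0.\end{cases}
\end{equation}

If $\rho\ge0$ and $Z=\int\phi(\rho)\,d\mu\in\,]0,\infty[$, the \emph{escort density} of $\rho$ is $\tilde\rho=\phi(\rho)/Z$. A sequence $\xi_n$ is \emph{maximizing} for $\eta$ if $F(\xi_n)\le1$ and $\xi_n(\eta)\to\alpha^*(\eta)$.

The first lemma adapts the generalized dual solutions of \citet[Sec.~9]{cm12} to the constraint $F\le1$. We use the following result of \citet[Lemma A1.1]{ds}: any nonnegative random variables $f_n$ have convex combinations $f_n'\in\Co(f_n,f_{n+1},\dots)$ that converge a.e.\ in $[0,\infty]$. It applies to $\mu$ through an equivalent probability.

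\begin{lemma}\label{lem:limit}
Let $\alpha^*(\eta)<\beta^*(\eta)$. From any maximizing sequence one obtains, by convex combinations, a maximizing sequence $\xi_n$ such that $u_{\xi_n}$ converges a.e.\ to some $u$ with values in $[-\infty,b[$. The function $\rho=g(u)$ satisfies $\int\rho\,d\mu\le1$ and $0<Z<\infty$. For all $\xi\in\D$ the variable $u_\xi-\Philn\rho$ is $\tilde\rho$-integrable, and for some $t\in\,]0,1]$
\begin{equation}\label{eq:value}
\alpha^*(\eta)=\frac tZ\left(1-\int\rho\,d\mu\right)+\sup_{\xi\in\D}\Bigl(\xi(\eta)-t\expectat{\tilde\rho}{u_\xi-\Philn\rho}\Bigr).
\end{equation}
Moreover, along every maximizing sequence $\xi_n'$,
\begin{equation}\label{eq:conv}
F(\xi_n')\to1,\qquad\int\Delta(u_{\xi_n'},\rho)\,d\mu\to0.
\end{equation}
\end{lemma}

\begin{proof}
The function $s\mapsto\sup\setof{\xi(\eta)}{F(\xi)\le s}$ is concave, nondecreasing and never $-\infty$ on $]0,\infty[$. It is finite at $1$, hence everywhere, and it has a supergradient $\lambda\ge0$ at $1$. Therefore
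\begin{equation*}
\Lambda(\xi):=\xi(\eta)+\lambda(1-F(\xi))\le\alpha^*(\eta),\qquad\xi\in\D.
\end{equation*}
Since $\alpha^*(\eta)<\beta^*(\eta)$, we have $\lambda>0$.

Along the given sequence, apply the quoted result to the positive parts $u_\xi^+$, and then to the same combinations of the negative parts. The second step preserves the first limit. That limit is finite a.e.\ by Fatou's lemma, because $\int u_\xi^+\,d\mu\le1/\phi(1)$ whenever $F(\xi)\le1$. We obtain a maximizing sequence $\xi_n$ with $u_{\xi_n}\to u<+\infty$ a.e. Fatou's lemma gives $\int\rho\,d\mu\le1$, so $u<b$ a.e.

Fix $\xi\in\D$ and $0<\epsilon<1$, and put
\begin{equation*}
J_n=(1-\epsilon)g(u_{\xi_n})+\epsilon g(u_\xi)-g\bigl((1-\epsilon)u_{\xi_n}+\epsilon u_\xi\bigr)\ge0.
\end{equation*}
Then
\begin{equation*}
\alpha^*(\eta)\ge\Lambda\bigl((1-\epsilon)\xi_n+\epsilon\xi\bigr)=(1-\epsilon)\Lambda(\xi_n)+\epsilon\Lambda(\xi)+\lambda\int J_n\,d\mu.
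\end{equation*}
As $\Lambda(\xi_n)\ge\xi_n(\eta)\to\alpha^*(\eta)$, Fatou's lemma yields
\begin{equation*}
\alpha^*(\eta)-\Lambda(\xi)\ge\lambda\int\left(g(u_\xi)-\rho-\frac{g((1-\epsilon)u+\epsilon u_\xi)-g(u)}{\epsilon}\right)d\mu.
\end{equation*}
The integrand is nonnegative and tends to $\Delta(u_\xi,\rho)$ as $\epsilon\to0$, also where $u=-\infty$. One more use of Fatou's lemma gives
\begin{equation}\label{eq:pyth}
\xi(\eta)+\lambda(1-F(\xi))+\lambda\int\Delta(u_\xi,\rho)\,d\mu\le\alpha^*(\eta),\qquad\xi\in\D.
\end{equation}
This implies Eq.~\eqref{eq:conv}, and the supremum of the left side over $\D$ is $\alpha^*(\eta)$.

By Eq.~\eqref{eq:pyth}, $\phi(\rho)(u_\xi-\Philn\rho)=g(u_\xi)-\rho-\Delta(u_\xi,\rho)$ is integrable. Comparing $(\theta,a)$ with $(\theta,a+1)$ gives $Z<\infty$. If $Z=0$, then $\rho=0$ and Eq.~\eqref{eq:pyth} gives $\beta^*(\eta)+\lambda\le\alpha^*(\eta)$, which is false. Inserting the definition of $\Delta$ in Eq.~\eqref{eq:pyth} now gives Eq.~\eqref{eq:value} with $t=\lambda Z$. The coefficient of $a$ under the supremum is $t-1$, and $a$ can be arbitrarily large in $\D$. So $t\le1$.
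\end{proof}

The second lemma is a variant of \citet[Th.~3]{cm01}.

\begin{lemma}\label{lem:trunc}
Let $w$ be a density, $T$ a $w$-integrable random vector in $\reals^m$, and $\X_k\uparrow\X$ measurable sets. For all large $k$ there is a density $w_k$ with $\expectat{w_k}T=\expectat wT$ and $\frac12w\mathbf 1_{\X_k}\le w_k\le2w\mathbf 1_{\X_k}$.
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_r$ be a basis of the span of $1,T_1,\dots,T_m$ in $L^1(w\mu)$. Choose bounded $h_1,\dots,h_r$ with $\expectat w{f_ih_j}=\delta_{ij}$. The function $w_k=w\mathbf 1_{\X_k}(1+\sum_j\gamma_jh_j)$ has the required integrals if
\begin{equation*}
\sum_j\gamma_j\expectat w{\mathbf 1_{\X_k}f_ih_j}=\expectat w{\mathbf 1_{\X\setminus\X_k}f_i},\qquad i=1,\dots,r.
\end{equation*}
The matrix tends to the identity and the right side to $0$. So a solution exists for large $k$, and it tends to $0$.
\end{proof}

\section{Marginal set}
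\label{sec:marginal}

We begin with the parametric case. The \emph{convex support} $M$ is the smallest closed convex set that contains $H$ a.e. The \emph{convex core} of \citet{cm01} can be defined as
\begin{equation*}
C=\setof{\expectat wH}{w\text{ is a density},\ \expectat w{|H|}<\infty}.
\end{equation*}
It is convex, its closure is $M$, and it lies in every convex Borel set that contains $H$ a.e. On a finite state space both sets are the marginal polytope. For faces, subdifferentials and relative interiors we follow \citet{rock70}.

Let $\Theta_e$ be the set of $\theta\in\Theta$ such that $p_\theta$ is a density and $(1+|H|)\phi(p_\theta)$ is integrable. On this set the \emph{escort mean} $\tau(\theta)=\expectat{\tilde p_\theta}H$ is defined. For $\theta\in\Theta$, let $N_\theta$ be the normal cone of $\Theta$ at $\theta$, and let
\begin{equation*}
S_\theta=\setof{z}{\beta^*(z)=\theta\cdot z-\alpha(\theta)}.
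\end{equation*}
Thus $S_\theta=\partial\beta(\theta)$ if $\beta(\theta)=\alpha(\theta)$, and $S_\theta$ is empty otherwise. Finally, put
\begin{equation*}
C_\eta=\setof{\zeta\in C}{\sigma(\eta-t\zeta,1-t)<\infty\text{ for some }t\in\,]0,1]}.
\end{equation*}
When $S$ is empty, $C_\eta=C\cap(\eta-B)$.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item\label{it:dom} The conjugate $\alpha^*$ has domain
\begin{equation*}
\Dom\alpha^*=\Co(C\cup S)+B.
\end{equation*}
\item\label{it:range} For $\theta\in\Theta$,
\begin{equation}\label{eq:subdiff}
\partial\alpha(\theta)\supset\begin{cases}\Co(\{\tau(\theta)\}\cup S_\theta)+N_\theta,&\theta\in\Theta_e,\\ S_\theta,&\theta\notin\Theta_e,\end{cases}
\end{equation}
with equality if $\Theta$ has an interior point. The sets $\partial\alpha(\theta)$ cover the relative interior of $\Dom\alpha^*$. A point $\eta\in\partial\alpha(\theta)$ belongs to $\tau(\Theta_e)$ if, and only if, $\theta\in\Theta_e$ and $\eta=\tau(\theta)$.
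\item\label{it:leg} Let $\alpha^*(\eta)<\beta^*(\eta)$, and let $G$ be the smallest face of $C$ containing $C_\eta$. There are $(\vartheta,a)\in\reals^{m+1}$, $\zeta\in G$ and $t\in\,]0,1]$ such that
\begin{equation*}
\rho=\mathbf 1_{\{H\in\Aff G\}}\,g(c+\vartheta\cdot H-a)
\end{equation*}
is a density and
\begin{equation}\label{eq:legendre}
\alpha^*(\eta)=t(\vartheta\cdot\zeta-a)+\sigma(\eta-t\zeta,1-t).
\end{equation}
If $\Theta$ has an interior point, then $\zeta=\expectat{\tilde\rho}H$. If $\D=\reals^{m+1}$, then $\zeta=\eta$ and $\alpha^*(\eta)=\vartheta\cdot\eta-a$. If $\phi$ is strictly increasing, then $p_{\theta_n}\to\rho$ in $L^1(\mu)$ whenever $\theta_n\cdot\eta-\alpha(\theta_n)\to\alpha^*(\eta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Let $\zeta=\expectat wH\in C$. Take sets $\X_k\uparrow\X$ of finite measure on each of which $w$, $c$ and $H$ are bounded, and apply Lemma~\ref{lem:trunc} with $T=H$. For a fixed large $k$ and all $\xi$ with $F(\xi)\le1$,
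\begin{equation*}
\xi(\zeta)=\expectat{w_k}{u_\xi-c}\le\frac{\|w_k\|_\infty}{\phi(1)}-\expectat{w_k}c.
\end{equation*}
So $C\subset\Dom\alpha^*$. This domain is convex, contains $S$ because $\alpha^*\le\beta^*$, and is stable under addition of elements of $B$. Hence it contains $\Co(C\cup S)+B$.

Conversely, let $\alpha^*(\eta)<\infty$. If $\alpha^*(\eta)=\beta^*(\eta)$, then $\eta\in S$. Otherwise take $\rho$ and $t$ from Lemma~\ref{lem:limit}. Let $\pi$ be the orthogonal projection on the span of $\Theta-\Theta$. The differences $u_\xi-u_{\xi'}$, $\xi,\xi'\in\D$, are $\tilde\rho$-integrable, hence so is $\pi H$, although $H$ itself need not be. Apply Lemma~\ref{lem:trunc} to $w=\tilde\rho$ and $T=\pi H$, with $H$ bounded on each $\X_k$. For any large $k$, the point $\zeta=\expectat{w_k}H\in C$ satisfies $\pi\zeta=\expectat{\tilde\rho}{\pi H}$. Consequently there is a real constant $I$ such that
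\begin{equation}\label{eq:I}
\expectat{\tilde\rho}{u_\xi-\Philn\rho}=\xi(\zeta)-I,\qquad\xi\in\D,
\end{equation}
and Eq.~\eqref{eq:value} becomes
\begin{equation}\label{eq:split}
\alpha^*(\eta)=\frac tZ\left(1-\int\rho\,d\mu\right)+tI+\sigma(\eta-t\zeta,1-t).
\end{equation}
The last term is therefore finite, so $\zeta\in C_\eta$. By Eq.~\eqref{eq:sigma}, $\eta\in\zeta+B$ if $t=1$, and $\eta\in t\zeta+(1-t)S$ if $t<1$.

\item Write $\xi_\theta=(\theta,\alpha(\theta))$, so that $\eta\in\partial\alpha(\theta)$ means $\xi_\theta(\eta)=\alpha^*(\eta)$. For $\theta\in\Theta_e$ and $\xi\in\D$, with $Z_\theta=\int\phi(p_\theta)\,d\mu$,
\begin{equation}\label{eq:gibbs}
0\le\int\Delta(u_\xi,p_\theta)\,d\mu=F(\xi)-1-Z_\theta\bigl(\xi(\tau(\theta))-\xi_\theta(\tau(\theta))\bigr).
\end{equation}
Hence $\tau(\theta)\in\partial\alpha(\theta)$. For every $\theta\in\Theta$, the set $\partial\alpha(\theta)$ is convex, contains $S_\theta$, and is stable under addition of elements of $N_\theta$. This proves the inclusion \eqref{eq:subdiff}.

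Let $\Theta$ have an interior point and let $\eta\in\partial\alpha(\theta)$. If $\alpha^*(\eta)=\beta^*(\eta)$, then $\eta\in S_\theta$. Otherwise apply Lemma~\ref{lem:limit} to the constant sequence $\xi_\theta$. Then $\rho=p_\theta$, which is a density by Eq.~\eqref{eq:conv}. Now $\pi$ is the identity, so $\theta\in\Theta_e$ and $\zeta=\tau(\theta)$. Eq.~\eqref{eq:I} at $\xi_\theta$ gives $I=\xi_\theta(\zeta)$, and Eq.~\eqref{eq:split} reads
\begin{equation*}
\sigma(\eta-t\zeta,1-t)=\theta\cdot(\eta-t\zeta)-(1-t)\alpha(\theta).
\end{equation*}
For $t=1$ this says $\eta-\zeta\in N_\theta$. For $t<1$ it says $(\eta-t\zeta)/(1-t)\in S_\theta$. So equality holds in \eqref{eq:subdiff}.

The epigraph $\{F\le1\}$ of $\alpha$ is closed by Fatou's lemma. The covering statement thus follows from \citet[Th.~23.4 and 23.5]{rock70}.

Finally, suppose $\tau(\theta')\in\partial\alpha(\theta)$ with $\theta'\in\Theta_e$. Eq.~\eqref{eq:gibbs} for $\theta'$ and $\xi=\xi_\theta$ gives
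\begin{equation*}
0\le\int\Delta(u_{\xi_\theta},p_{\theta'})\,d\mu=F(\xi_\theta)-1\le0.
\end{equation*}
So $p_\theta$ is a density and $\phi(p_\theta)=\phi(p_{\theta'})$ a.e. Hence $\theta\in\Theta_e$ and $\tau(\theta)=\tau(\theta')$.

\item Take $\xi_n$, $\rho$, $t$ from Lemma~\ref{lem:limit}, and $w_k$, $\zeta$, $I$ from the proof of item~\ref{it:dom}. Let $Y$ be the set of $z\in\reals^m$ at which $\xi_n(z)$ converges in $[-\infty,+\infty[$. It is a convex Borel set containing $H$ a.e., so $C\subset Y$. The subset $W$ where the limit is finite is an affine subspace and a face of $Y$. On $W$ the limit agrees with an affine function $\bar\xi=(\vartheta,a)$. Thus $\rho=g(u_{\bar\xi})$ on $\{H\in W\}$ and $\rho=0$ elsewhere.

If $z\in C_\eta$, then $\xi_n(\eta)-s\xi_n(z)$ is bounded above for some $s>0$. So $\xi_n(z)$ is bounded below and $z\in W$. As $C\cap W$ is a face of $C$, we get $\Aff G\subset W$.

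We next show that $H\in\Aff G$ a.e.\ on $\{\rho>0\}$, which gives the stated form of $\rho$. For large $k$ we know that $\expectat{w_k}H\in C_\eta\subset G$. This point is a convex combination of the conditional means of $H$ on an event and on its complement, and these means lie in $C$. Since $G$ is a face, the conditional mean on every event of positive $w_k$-probability lies in $G$. Hence each affine function that vanishes on $G$ vanishes at $H$ a.e.\ on $\{w_k>0\}=\X_k\cap\{\rho>0\}$. Now let $k\to\infty$.

The variables $u_{\xi_n}-\Philn\rho$ lie in a finite-dimensional subspace of $L^1(\tilde\rho\mu)$ and tend to $0$ a.e.\ for $\tilde\rho\mu$. On such a subspace, convergence in probability is equivalent to convergence in norm. So their $\tilde\rho$-expectations tend to $0$, and Eq.~\eqref{eq:I} gives $I=\lim\xi_n(\zeta)=\bar\xi(\zeta)$. By Eq.~\eqref{eq:conv},
\begin{equation*}
F(\xi_n)-\int\rho\,d\mu=\int\Delta(u_{\xi_n},\rho)\,d\mu+Z\expectat{\tilde\rho}{u_{\xi_n}-\Philn\rho}\to0,
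\end{equation*}
so $\int\rho\,d\mu=1$. Eq.~\eqref{eq:split} is now Eq.~\eqref{eq:legendre}.

If $\Theta$ has an interior point, then $\pi$ is the identity and $\zeta=\expectat{\tilde\rho}H$. If $\D=\reals^{m+1}$, then $\sigma$ is finite only at the origin, so $t=1$ and $\zeta=\eta$. If $\phi$ is strictly increasing, Eq.~\eqref{eq:conv} and Eq.~\eqref{eq:Delta} show that every subsequence of $p_{\theta_n}$ has a further subsequence tending to $\rho$ a.e. Scheff\'e's lemma gives convergence in $L^1(\mu)$.\qedhere
\end{enumerate}
\end{proof}

In the setting of \citet{pistone} we have $\D=\reals^{m+1}$, $S=\emptyset$, $B=\{0\}$ and $C=M$, and his theorem follows. We now keep his form of the model and let the state space be arbitrary. Write $h(\theta)=\sup_{z\in M}\theta\cdot z$, which is the essential supremum of $\theta\cdot H$.

\begin{corollary}\label{cor:prob}
Let $\mu$ be a probability and $c=0$.
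\begin{enumerate}
\item If $b=\infty$, then $\Dom\alpha^*=C+B$. If $b<\infty$, then $\beta=h-b$ and $\Dom\alpha^*=M$.
\item\label{it:onto} Assume that the interior $M^\circ$ is not empty, and that $\Philn0=-\infty$ or $\mu(H\in\partial M)=0$. Then $\tau(\Theta_e)\subset M^\circ$. Equality holds if, and only if, $\Theta^\circ\ne\emptyset$ and every $\theta\in\Theta_e$ satisfies $\theta\in\Theta^\circ$ and $\beta(\theta)<\alpha(\theta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
\begin{enumerate}
\item If $b=\infty$, then $\beta(0)=-\infty$ and $S$ is empty. If $b<\infty$, then $F(\theta,a)$ is finite for $h(\theta)-a<b$ and infinite for $h(\theta)-a>b$. So $\beta=h-b$ and $S=M\supset C$. Since $S+B=S$, Th.~\ref{th:main} gives the claim.

\item If $\tau(\theta)\in\partial M$, the escort law of $H$ is carried by a supporting hyperplane of $M$. Either assumption excludes this. Next, $S_\theta\subset\partial M$ for all $\theta$. Indeed $S_\theta$ is empty unless $b<\infty$ and $\alpha(\theta)=h(\theta)-b$. In that case $\theta\ne0$, because $\alpha(0)=0$, and $S_\theta=\partial h(\theta)\subset\partial M$.

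Assume the condition. A point $\eta\in M^\circ$ is interior to $\Dom\alpha^*$, so it lies in some $\partial\alpha(\theta)$. As $\eta\notin S_\theta$, we have $\theta\in\Theta_e$. Then $N_\theta=\{0\}$ and $S_\theta=\emptyset$, so $\eta=\tau(\theta)$.

Conversely, assume $\tau(\Theta_e)=M^\circ$, so that $\Theta_e\ne\emptyset$, and let $\theta\in\Theta_e$. If the convex set $\partial\alpha(\theta)$ had a point other than $\tau(\theta)$, it would have one in $M^\circ$, and $\tau$ would miss that point. So $N_\theta=\{0\}$ and $S_\theta=\emptyset$. The first equality means $\theta\in\Theta^\circ$. The second then forces $\beta(\theta)<\alpha(\theta)$, because a convex function that is finite at an interior point of its domain has a subgradient there.\qedhere
\end{enumerate}
\end{proof}

\begin{example}[Kaniadakis]
Let $H$ be the identity of $\reals^2$ and $c=0$. Let $\mu$ have mass $1/2$ at the origin and density $\frac r2(1+x_1)^{-r-1}$, $r>0$, on $Q=\,]0,\infty[\,\times\,]0,1[$. Then $C=\{0\}\cup Q$ and $M=\overline Q$. If $\kappa r>1$, then $\Theta=\reals^2$ and $\Dom\alpha^*=C$. If $\kappa r\le1$, then $\Theta=\{\theta_1\le0\}$ and $\Dom\alpha^*=C\cup([0,\infty[\,\times\{0\})$. So the domain depends on the deformation, and it can differ from both $C$ and $M$.
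\end{example}

For bounded $H$ and $b=\infty$ the condition in Cor.~\ref{cor:prob} always holds. For $b<\infty$ it depends on the mass near $\partial M$. Put $\delta_\theta=h(\theta)-\theta\cdot H\ge0$.

\begin{corollary}\label{cor:test}
Under the assumptions of Cor.~\ref{cor:prob}, item~\ref{it:onto}, let $H$ be bounded and $b<\infty$. Let $d>0$ be such that, as $s\downarrow0$, the ratio $\mu(\delta_\theta\le s)/s^d$ is bounded away from $0$ for each $\theta\ne0$, and is bounded above for at least one $\theta=\theta_0\ne0$. Then $\tau(\Theta_e)=M^\circ$ if, and only if,
\begin{equation}\label{eq:test}
\int_1^\infty\left(\int_y^\infty\frac{dz}{\phi(z)}\right)^{d-1}dy=\infty.
\end{equation}
\end{corollary}

\begin{proof}
Here $\Theta=\reals^m$. By Cor.~\ref{cor:prob}, $\tau(\Theta_e)\ne M^\circ$ exactly when some $\theta\ne0$ satisfies
\begin{equation}\label{eq:critical}
\int g(b-\delta_\theta)\,d\mu=1,\qquad\int g'(b-\delta_\theta)\,d\mu<\infty,
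\end{equation}
where $g'(b)=+\infty$. The substitution $y=g(b-s)$ turns the integral in Eq.~\eqref{eq:test} into $\int_0^bg'(b-s)s^{d-1}\,ds$. The function $s\mapsto g'(b-s)$ is nonincreasing and finite for $s>0$, so we may compare integrals through the distribution function of $\delta_\theta$ near $0$.

If Eq.~\eqref{eq:test} holds, the second integral in Eq.~\eqref{eq:critical} is infinite for all $\theta\ne0$. If it fails, that integral is finite for all $\theta=r\theta_0$, $r>0$. Convexity gives $g\le1+bg'$, so $r\mapsto\int g(b-r\delta_{\theta_0})\,d\mu$ is then finite and continuous. It decreases from $+\infty$ to $0$, because $\delta_{\theta_0}>0$ a.e. Hence it takes the value $1$.
\end{proof}

\begin{example}[Tsallis]
Let $H$ be uniform on a convex body in $\reals^m$, $m\ge2$, and $c=0$. A homothety centered at a zero of $\delta_\theta$ shows that $\mu(\delta_\theta\le s)\ge(s/\max\delta_\theta)^m$ for small $s$. For a polytope the order $s^m$ is attained at a vertex, so $d=m$. For a ball, $d=(m+1)/2$. When $q>1$, Eq.~\eqref{eq:test} means $(q-1)(d-1)\le1$. When $q\le1$, we have $\Dom\alpha^*=C=M^\circ$. So the identities $\Dom\alpha^*=M$ and $\tau(\Theta_e)=M^\circ$ hold together exactly for
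\begin{equation*}
1<q\le\frac m{m-1}\quad\text{(polytope)},\qquad1<q\le\frac{m+1}{m-1}\quad\text{(ball)}.
\end{equation*}
For a polytope and $q>1+1/m$, the function $\delta_{\theta_0}^{-1/(q-1)}$ is integrable, so $p_{r\theta_0}$ has mass less than $1$ for large $r$. The escort means can therefore fill $M^\circ$ even though the family cannot be normalized at every parameter.
\end{example}

We turn to the non-parametric case, where $\alpha$ is usually written $K$. Now $V$ is any vector space of random variables and $\eta$ is any linear form on $V$. We assume that $\Theta-\Theta$ spans $V$. If $g(c)$ is integrable this is no restriction, since then $0\in\Theta$ and $V$ can be replaced by the span of $\Theta$.

Let $\R$ be the set of $\rho\ge0$ with $0<\int\rho\,d\mu\le1$ such that $\phi(\rho)$, $\phi(\rho)(\Philn\rho-c)$ and all $\phi(\rho)v$, $v\in V$, are integrable. Let $\R_1$ be the set of densities in $\R$. For $\rho\in\R$ let $\tau_\rho$ be the form $v\mapsto\expectat{\tilde\rho}v$, and put $I(\rho)=\expectat{\tilde\rho}{\Philn\rho-c}$. In contrast with Th.~\ref{th:main}, mass can now be lost along a maximizing sequence. The relevant condition is
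\begin{equation}\label{eq:growth}
\liminf_{y\to\infty}\frac{\phi(y)\Philn y}{y}>1.
\end{equation}
It holds for all the Kaniadakis and Tsallis functions above. It fails for bounded $\phi$, and also for $\phi(y)=\ln(1+y)$.

\begin{theorem}\label{th:np}
\begin{enumerate}
\item\label{it:npdom} $\Dom K^*=\Co(\setof{\tau_\rho}{\rho\in\R}\cup S)+B$.
\item Let $c$ be bounded and let Eq.~\eqref{eq:growth} hold. Then $\R$ can be replaced by $\R_1$ in item~\ref{it:npdom}. More precisely, if $K^*(\eta)<\beta^*(\eta)$, there are $t\in\,]0,1]$ and $\rho\in\R_1$ in the $L^1(\mu)$-closure of the family such that
\begin{equation*}
K^*(\eta)=tI(\rho)+\sigma(\eta-t\tau_\rho,1-t).
\end{equation*}
If $\D=V\times\reals$, this holds at every $\eta\in\Dom K^*$, with $\eta=\tau_\rho$ and $K^*(\eta)=I(\rho)$.
\item Let $\phi$ be strictly increasing and let Eq.~\eqref{eq:growth} fail. Take Lebesgue measure on $[0,1]$, $c=0$ and $V=L^\infty$. Then $\D=V\times\reals$, and $\Dom K^*$ contains a density, bounded away from $0$, that is not the escort of any density.
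\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item For $\rho\in\R$ and $F(\xi)\le1$, integration of $\Delta(u_\xi,\rho)\ge0$ gives $\xi(\tau_\rho)\le I(\rho)+1/Z$. So $\tau_\rho\in\Dom K^*$, and one inclusion follows as in Th.~\ref{th:main}. Conversely, if $K^*(\eta)=\beta^*(\eta)<\infty$, then $\eta\in S$. If $K^*(\eta)<\beta^*(\eta)$, take $\rho$ from Lemma~\ref{lem:limit}. Since $\Theta-\Theta$ spans $V$, every $v\in V$ is $\tilde\rho$-integrable, and then so is $\Philn\rho-c$. Thus $\rho\in\R$, and Eq.~\eqref{eq:split} holds with $\zeta=\tau_\rho$ and $I=I(\rho)$. We conclude by Eq.~\eqref{eq:sigma}.

\item By Eq.~\eqref{eq:growth} there are $\epsilon>0$ and $r_0\in\,]0,b[$ with $sg'(s)\ge(1+\epsilon)g(s)$ on $[r_0,b[$. So $g(s)/s^{1+\epsilon}$ is nondecreasing there. Put $L=2\cdot4^{1/\epsilon}$. Given $y\ge0$, let $r=\max(r_0,\Philn y)$. If $Lr\le s<b$, then $g(2r)\ge rg'(r)$ gives
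\begin{equation*}
\frac{g(s)}s\ge\left(\frac L2\right)^\epsilon\frac{g(2r)}{2r}\ge2g'(r)\ge2\phi(y).
\end{equation*}
Hence $\phi(y)s\le g(s)/2+Lr\phi(y)$ for all $s<b$. By the definition of $\Delta$,
\begin{gather*}
g(s)\le2\Delta(s,y)+f(y),\\
f(y)=2y+2\phi(y)\bigl(Lr_0+(L+1)|\Philn y|\bigr).
\end{gather*}

Take $\xi_n=(v_n,a_n)$ and $\rho$ from Lemma~\ref{lem:limit}. The function $f(\rho)$ is integrable, because $\rho\in\R$ and $c$ is bounded. By dominated convergence, $\min(g(u_{\xi_n}),f(\rho))\to\rho$ in $L^1(\mu)$. The remainder $(g(u_{\xi_n})-f(\rho))^+$ is at most $2\Delta(u_{\xi_n},\rho)$. By Eq.~\eqref{eq:conv}, $g(u_{\xi_n})\to\rho$ in $L^1(\mu)$ and $\int\rho\,d\mu=1$. Also $p_{v_n}\ge g(u_{\xi_n})$ and $\int p_{v_n}\,d\mu\le1$, so $p_{v_n}\to\rho$ in $L^1(\mu)$. The claims now follow from Eq.~\eqref{eq:split}; if $\D=V\times\reals$, then $\sigma$ is finite only at the origin.

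\item If $b$ were finite, then $y/(2\phi(y))\le\int_{y/2}^ydz/\phi(z)\to0$ and Eq.~\eqref{eq:growth} would hold. So $b=\infty$ and $\D=V\times\reals$. The function
\begin{equation*}
e(y)=\phi(y)\Philn y-y+1=\int_1^y\left(\frac{\phi(y)}{\phi(z)}-1\right)dz,\qquad y\ge1,
\end{equation*}
is nonnegative and nondecreasing, and $\liminf_{y\to\infty}e(y)/y=0$. For each $k\ge1$ we can thus choose $z_k\ge2$ with $e(2^kz_k)\le(z_k-1)/k$. Restricting the integral for $e(2^kz_k)$ to $[1,z_k]$, and using $e(z_k)\le e(2^kz_k)$, we get
\begin{equation*}
\phi(2^kz_k)\le(1+1/k)\phi(z_k),\qquad\phi(z_k)\Philn z_k\le2z_k.
\end{equation*}

Take disjoint sets $A_k\subset[0,1]$ of measure $2^{-k-1}/z_k$. Let $\rho=z_k$ on $A_k$ and $\rho=1/4$ elsewhere. Then $\int\rho\,d\mu\le3/4$. The second inequality and $\Philn z_k\ge\Philn2>0$ show that $\rho\in\R$. By item~\ref{it:npdom}, $K^*$ is finite at $\tilde\rho$, which is bounded away from $0$.

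Suppose that $\tilde\rho$ is the escort of a density $p$. Then $\phi(p)=s\phi(\rho)$ for a constant $s>0$. If $s\le1$, then $p\le\rho$, which is impossible. If $s>1$, then $p\ge2^kz_k$ on $A_k$ for all large $k$. Each of these sets has $p$-probability at least $1/2$, which is impossible too.\qedhere
\end{enumerate}
\end{proof}

\section{Discussion}
\label{sec:discussion}

Th.~\ref{th:main} replaces the marginal polytope by a set with three ingredients. The convex core depends only on the statistics and on the null sets of $\mu$. The barrier cone and the condensation set depend on the deformation. Their local versions $N_\theta$ and $S_\theta$ account for the points that the escort means miss. Th.~\ref{th:np} extends \citet[Th.~2]{pistone}, and it supplies non-parametric forms of the surjectivity and of the Legendre identity, which that paper leaves aside.

For $\phi(y)=y$ the set $S$ is empty. The formula $C+B$ and the limit density on a face of $C$ are then due to \citet{cm08}, and the criterion in Cor.~\ref{cor:prob} is the steepness condition of \citet{bn} and \citet{brown}. For general convex integrands, \citet{cm12} determine the domain of the primal value function and prove that generalized dual solutions exist. The function $\alpha^*$ corresponds to their dual value, whose domain can be larger. The splitting into a regular and a singular term, as in Eq.~\eqref{eq:split}, goes back to \citet{rock71}. \citet{leonard} develops it for statistics in an Orlicz space, and in that case item~\ref{it:npdom} of Th.~\ref{th:np} is close to his dual equalities. Up to signs, $K$ is the shortfall risk measure of \citet{fs}, who compute its conjugate on bounded variables. To our knowledge, the geometric descriptions in Th.~\ref{th:main} and the criteria \eqref{eq:test} and \eqref{eq:growth} are new for deformed families.

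The dependence on the dimension in Cor.~\ref{cor:test} has a precedent in the existence problem for maximum entropy estimates under ordinary moment constraints, see \citet{bl}. Eq.~\eqref{eq:growth} is the $\nabla_2$ condition for $g$, and the counterexample in Th.~\ref{th:np} follows the usual pattern for Orlicz spaces, see \citet{raoren}.

\citet{mp} study a probability $\mu$ with $V=L^1(\mu)$, $c=\Philn p$ and a bounded strictly increasing $\phi$, so that $\D=V\times\reals$. They show that $\Dom K^*$ consists of bounded densities, and they observe that some bounded densities are not escorts. Item~\ref{it:npdom} of Th.~\ref{th:np} identifies this domain as the set of bounded densities $w$ with $w\Philn p\in L^1(\mu)$. Indeed, $\phi(y)|\Philn y|$ is then at most a multiple of $1+y$, and each bounded density $w$ is the escort of $\phi^{-1}(\epsilon w)$, which has mass at most $1$ for small $\epsilon$.

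\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen(1978)]{bn}
Barndorff-Nielsen, O., 1978. Information and Exponential Families in Statistical Theory. Wiley.

\bibitem[Borwein and Lewis(1993)]{bl}
Borwein, J.M., Lewis, A.S., 1993. Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. SIAM J. Optim. 3, 248--267.

\bibitem[Brown(1986)]{brown}
Brown, L.D., 1986. Fundamentals of Statistical Exponential Families. IMS Lecture Notes--Monograph Series 9.

\bibitem[Csisz\'ar and Mat\'u\v{s}(2001)]{cm01}
Csisz\'ar, I., Mat\'u\v{s}, F., 2001. Convex cores of measures on $\reals^d$. Studia Sci. Math. Hungar. 38, 177--190.

\bibitem[Csisz\'ar and Mat\'u\v{s}(2008)]{cm08}
Csisz\'ar, I., Mat\'u\v{s}, F., 2008. Generalized maximum likelihood estimates for exponential families. Probab. Theory Related Fields 141, 213--246.

\bibitem[Csisz\'ar and Mat\'u\v{s}(2012)]{cm12}
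Csisz\'ar, I., Mat\'u\v{s}, F., 2012. Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities. Kybernetika 48, 637--689. arXiv:1202.0666.

\bibitem[Delbaen and Schachermayer(1994)]{ds}
Delbaen, F., Schachermayer, W., 1994. A general version of the fundamental theorem of asset pricing. Math. Ann. 300, 463--520.

\bibitem[F\"ollmer and Schied(2002)]{fs}
F\"ollmer, H., Schied, A., 2002. Convex measures of risk and trading constraints. Finance Stoch. 6, 429--447.

\bibitem[Kaniadakis(2001)]{kaniadakis}
Kaniadakis, G., 2001. Non-linear kinetics underlying generalized statistics. Physica A 296, 405--425.

\bibitem[L\'eonard(2008)]{leonard}
L\'eonard, C., 2008. Minimization of entropy functionals. J. Math. Anal. Appl. 346, 183--204. arXiv:0710.1462.

\bibitem[Montrucchio and Pistone(2017)]{mp}
Montrucchio, L., Pistone, G., 2017. A class of non-parametric deformed exponential statistical models. arXiv:1709.01430.

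\bibitem[Naudts(2011)]{naudts}
Naudts, J., 2011. Generalised Thermostatistics. Springer.

\bibitem[Pistone(2011)]{pistone}
Pistone, G., 2011. Marginal polytope of a deformed exponential family. arXiv:1112.5123.

\bibitem[Rao and Ren(1991)]{raoren}
Rao, M.M., Ren, Z.D., 1991. Theory of Orlicz Spaces. Marcel Dekker.

\bibitem[Rockafellar(1970)]{rock70}
Rockafellar, R.T., 1970. Convex Analysis. Princeton University Press.

\bibitem[Rockafellar(1971)]{rock71}
Rockafellar, R.T., 1971. Integrals which are convex functionals, II. Pacific J. Math. 39, 439--469.

\bibitem[Vigelis and Cavalcante(2013)]{vc}
Vigelis, R.F., Cavalcante, C.C., 2013. On $\varphi$-families of probability distributions. J. Theoret. Probab. 26, 870--884.

\end{thebibliography}

\end{document}
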